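# PAC-Bayes Sample Compression with Continuous Messages: A Direct Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayes Sample Compression theorem of Leblanc et al. (2025) certifies a predictor that is rebuilt from a few training examples and a continuous message. We give a proof that uses Markov's inequality once and Jensen's inequality once. It needs no intermediate PAC-Bayesian theorem, no change of measure lemma, no posterior over compression sets and no union bound. It holds for every convex comparator, and the bound depends on the size of the selected compression set rather than on the largest admissible size. The published statement lacks a sign condition. We recover it verbatim for every comparator that is nonnegative on the diagonal, and we show that it is false for every other comparator. The same construction gives a short proof of the disintegrated bound, with a smaller confidence term.

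## 1 Introduction

A predictor with many parameters can have a tight generalization bound if it has a short description. In sample compression theory, the description is a subset of the training set together with a message. Leblanc et al. (2025, Theorem 2.4) allow the message to be continuous, and measure its cost by a Kullback-Leibler divergence. This is the main theoretical result behind their meta-learned hypernetworks.

Their proof first establishes a bound for joint posteriors over compression sets and messages. Such a posterior can mix compression sets of different sizes, so the argument fixes a common exponent and later compares two exponential moments. It then specializes to posteriors that select a single compression set, and computes their divergence from the prior.

In this work, we avoid that detour. The constant in the bound is the expectation of a sum of nonnegative terms, one for each compression set. When the sum is small, so is every term, and one application of Jensen's inequality to the selected term gives the bound.

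We first recall the setting and the published statement (Section 2). We then state our results and compare the proofs (Section 3). The main proof is the first paragraph and display of Appendix A.

**Related works.** PAC-Bayesian theory goes back to McAllester (1998), and sample compression to Littlestone and Warmuth (1986). Laviolette and Marchand (2005, 2007) combined them by placing the prior on indices and messages, a device that we also use; see also Germain et al. (2015). Our closest model is the Markov-Jensen argument for ordinary PAC-Bayes bounds (Maurer, 2004; Germain et al., 2009). In particular, our Jensen step merges two consecutive steps of Maurer's proof. We claim no priority for making the denominator depend on the selected compression set. Bazinet et al. (2025) do so for discrete messages through a union bound, and an earlier continuous-message bound appears in Leblanc et al. (2024). Our contribution is the shorter derivation and the exact range of comparators for which the published theorem holds.

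## 2 Setting and Known Generalization Bounds

**The learning problem.** A dataset $S\sim\mathcal D^m$ consists of $m$ independent examples from a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$. For a loss $\ell:\mathcal Y\times\mathcal Y\to[0,1]$ and a predictor $h$, we write $\widehat{\mathcal L}_S(h)$ for the average of $\ell(h(\mathbf x),y)$ over $S$, and $\mathcal L_{\mathcal D}(h)$ for its expectation under $\mathcal D$. All maps are assumed measurable.

### 2.1 PAC-Bayesian Framework

If $Q$ has density $f$ with respect to $P$, then $\mathrm{KL}(Q\|P)=\mathbb E_Q\ln f$. If it has no density, the divergence is infinite. The negative part of $\ln f$ is always $Q$-integrable, since $x\ln x\ge-1/e$.

A *comparator* is a convex function $\Delta:[0,1]^2\to\mathbb R\cup\{+\infty\}$. We allow the value $+\infty$ in order to include
$$\mathrm{kl}(q,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p}.$$

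**Standard tools.** We use Jensen's inequality in its finite-dimensional form (Dudley, 2002, Section 10.2). If $X$ is an integrable random vector with values in a convex Borel set $K\subseteq\mathbb R^d$, and $F:K\to[0,\infty]$ is convex, then $F(\mathbb EX)\le\mathbb EF(X)$. No continuity is required. Infinite values are harmless: when $\mathbb EF(X)<\infty$, one restricts $F$ to the convex set $\{F<\infty\}$.

### 2.2 PAC-Bayes Sample Compression Framework

**Reconstructed predictors.** Let $J$ be a family of subsets of $\{1,\dots,m\}$. For $\mathbf j\in J$, the examples indexed by $\mathbf j$ form the compression set $S_{\mathbf j}$, and the others form $S_{\bar{\mathbf j}}$. Put
$$n_{\mathbf j}=m-|\mathbf j|,\qquad n_{\min}=m-\max_{\mathbf j\in J}|\mathbf j|.$$
We assume $n_{\min}\ge1$, so that the empirical losses below are defined.

A reconstruction function $\mathscr R$ maps a compression set and a message $\omega\in\Omega$ to a predictor. We collect the two losses of this predictor in the vector
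$$v_{\mathbf j}(S,\omega)=\Big(\widehat{\mathcal L}_{S_{\bar{\mathbf j}}}\big(\mathscr R(S_{\mathbf j},\omega)\big),\ \mathcal L_{\mathcal D}\big(\mathscr R(S_{\mathbf j},\omega)\big)\Big)\in[0,1]^2 .$$
Given data-independent priors $P_J$ on $J$ and $P_\Omega$ on $\Omega$, define
$$Z_{\mathbf j}(S,\omega)=e^{\,n_{\mathbf j}\Delta(v_{\mathbf j}(S,\omega))},\qquad 
\mathcal A=\mathbb E_{\mathbf j\sim P_J}\,\mathbb E_{\omega\sim P_\Omega}\,\mathbb E_{T\sim\mathcal D^m}\,Z_{\mathbf j}(T,\omega)\in(0,\infty].$$
The constant $\mathcal A$ is the one denoted $\mathcal A_\Delta(m)$ by Leblanc et al. (2025).

**The published result.** Their Theorem 2.4 asserts that, for every real-valued comparator and every $\delta\in(0,1]$, the following holds with probability at least $1-\delta$:
$$\forall\,\mathbf j\in J,\ \forall\,Q\text{ on }\Omega:\quad
\Delta\Big(\mathbb E_{\omega\sim Q}\,v_{\mathbf j}(S,\omega)\Big)\le\frac1{n_{\min}}\left[\mathrm{KL}(Q\|P_\Omega)+\ln\frac{\mathcal A}{P_J(\mathbf j)\,\delta}\right].\tag{1}$$

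## 3 A Direct Route to PAC-Bayes Sample Compression

Our argument rests on the single random variable
$$W(S)=\sum_{\mathbf j\in J}P_J(\mathbf j)\,\mathbb E_{\omega\sim P_\Omega}Z_{\mathbf j}(S,\omega).\tag{2}$$
Its terms are nonnegative, and $\mathbb E\,W(S)=\mathcal A$ by Tonelli's theorem.

### 3.1 The Bound for Continuous Messages

**Theorem 3.1** (Sample compression with continuous messages). *Let $\mathcal D,\ell,J,P_J,P_\Omega$ and $\mathscr R$ be as in Section 2. For any comparator $\Delta$ and any $\delta\in(0,1]$, a dataset $S\sim\mathcal D^m$ satisfies, with probability at least $1-\delta$,*
$$\forall\,\mathbf j\in J,\ \forall\,Q\text{ on }\Omega:\quad
\Delta\Big(\mathbb E_{\omega\sim Q}\,v_{\mathbf j}(S,\omega)\Big)\le\frac1{n_{\mathbf j}}\left[\mathrm{KL}(Q\|P_\Omega)+\ln\frac{\mathcal A}{P_J(\mathbf j)\,\delta}\right].\tag{3}$$

Appendix A contains the proof. Since $n_{\mathbf j}\ge n_{\min}$, Equation (3) implies Equation (1) whenever the bracket is nonnegative.

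**Corollary 3.2** (The published form). *Equation (3) implies Equation (1) in each of the following cases:*

1. *all sets in $J$ have the same size;*
2. *$\mathcal A\ge1$, which holds whenever $\Delta(p,p)\ge0$ for all $p\in[0,1]$.*

*In all cases, it implies Equation (1) with $\mathcal A$ replaced by $\max(\mathcal A,1)$.*

**A missing sign condition in the published statement.** The last step in the proof of Theorem B.1 of Leblanc et al. (2025) bounds $e^{n_{\min}\Delta}$ by $e^{n_{\mathbf j}\Delta}$. This inequality is reversed where $\Delta$ is negative. The next result, proved in Appendix B, shows that Corollary 3.2 covers every comparator for which the published theorem is true.

**Proposition 3.3** (The sign condition is necessary). *Suppose that $\Delta(p,p)<0$ for some $p\in[0,1]$. For any $\delta\in(0,1)$, there are $m,\ell,J$ and $P_J$ such that Equation (1) fails for every dataset.*

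The proposition applies to the comparator of Catoni (2007),
$$\Delta_C(q,p)=-\ln\big(1-(1-e^{-C})p\big)-Cq\qquad(C>0),$$
because $\Delta_C(\frac12,\frac12)=-\ln\cosh(C/2)<0$. The numerical certificates of Leblanc et al. (2025) are not affected by this issue, as they use a fixed compression size. Neither is any corollary that replaces $\mathcal A$ by an upper bound of at least $1$, including their corollary for $\Delta_C$.

### 3.2 Comparison of the Proofs

Apart from the published proof, the shortest route that we know adapts the union bound of Bazinet et al. (2025). For each $\mathbf j$, one conditions on $S_{\mathbf j}$ and invokes the general PAC-Bayesian theorem of Germain et al. (2009) on the remaining examples. One then adds the failure probabilities. To obtain the constant $\mathcal A$, these probabilities must be allocated in proportion to the prior-weighted conditional exponential moments.

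| | Published proof | Union bound route | Appendix A |
|---|---|---|---|
| Intermediate theorem | Bound for posteriors on $J\times\Omega$ | General PAC-Bayesian theorem | None |
| From $Q$ to $P_\Omega$ | Jensen, then change of measure | Jensen, then change of measure | Jensen |
| Selection of $\mathbf j$ | Divergence of a product with a Dirac measure | Weighted union bound | A term is at most the sum |
| Splitting of the sample | Yes | Yes | No |
| Comparison of exponential moments | Yes | No | No |

For nonnegative comparators, which are those the published proof handles, $\mathcal A\ge1$ is evident and Equation (1) follows at once. Extending it to the signed comparators of Corollary 3.2 takes one more line.

### 3.3 The Disintegrated Bound

The variable $W$ also controls the loss of a single sampled message. For $\alpha>1$, the Rényi divergence is $D_\alpha(Q\|P)=\frac1{\alpha-1}\ln\mathbb E_Pf^\alpha$, where $f=dQ/dP$. It is infinite if there is no density.

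**Theorem 3.4** (Disintegrated bound). *In the setting of Theorem 3.1, fix $\alpha>1$ and a rule that assigns to each dataset $S$ a set $\mathbf j^\star\in J$ and a distribution $Q_S$ on $\Omega$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$ and $\omega^\star\sim Q_S$,*
$$n_{\mathbf j^\star}\,\Delta\big(v_{\mathbf j^\star}(S,\omega^\star)\big)\le D_\alpha(Q_S\|P_\Omega)+\ln\frac{\mathcal A}{P_J(\mathbf j^\star)}+\frac{\alpha}{\alpha-1}\ln\frac1\delta .$$

In both cases of Corollary 3.2, we may replace $n_{\mathbf j^\star}$ by $n_{\min}$, since either they are equal or the right-hand side is nonnegative. This gives Theorem 2.5 of Leblanc et al. (2025), whose confidence term $\frac{2\alpha-1}{\alpha-1}\ln\frac2\delta$ is larger.

The proof is in Appendix C. Its Hölder step is that of Bégin et al. (2016) and Viallard et al. (2024). The saving comes from using Markov's inequality once where the latter use it twice. The coefficient $\frac\alpha{\alpha-1}$ also occurs in the information-theoretic bounds of Esposito et al. (2021).

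## 4 Conclusion

Sample compression with continuous messages needs no posterior over compression sets. Markov's inequality bounds one sum, and Jensen's inequality turns each of its terms into a risk certificate. The resulting bound holds for all convex comparators, and implies the published theorem for each comparator for which that theorem is true.

## A Proof and Corollary of Theorem 3.1

**Proof of Theorem 3.1.** The bound is trivial unless $\mathcal A<\infty$, $P_J(\mathbf j)>0$ and $\mathrm{KL}(Q\|P_\Omega)<\infty$. By Markov's inequality, $W(S)\le\mathcal A/\delta$ with probability at least $1-\delta$. Fix such an $S$, take any $\mathbf j$ and $Q$ as above, and let $f=dQ/dP_\Omega$. The function $(v,t)\mapsto e^{n_{\mathbf j}\Delta(v)-t}$ is convex, being the exponential of a convex function. Jensen's inequality for the vector $(v_{\mathbf j},\ln f)$ under $Q$ gives
$$e^{\,n_{\mathbf j}\Delta(\mathbb E_Qv_{\mathbf j})-\mathrm{KL}(Q\|P_\Omega)}
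\ \le\ \mathbb E_Q\frac{Z_{\mathbf j}}{f}
\ =\ \int_{\{f>0\}}Z_{\mathbf j}\,dP_\Omega
\ \le\ \frac{W(S)}{P_J(\mathbf j)}
\ \le\ \frac{\mathcal A}{P_J(\mathbf j)\,\delta},$$
where the second inequality holds because each term of the sum (2) is at most $W(S)$. Taking logarithms yields Equation (3). ∎

The proof uses only that the exponents $n_{\mathbf j}$ are fixed positive numbers. Replacing all of them by $n_{\min}$, including in the definition of $\mathcal A$, gives the bound that the published argument yields without its comparison of exponential moments.

**Proof of Corollary 3.2.** In the first case, $n_{\mathbf j}=n_{\min}$. If $\mathcal A\ge1$, or once $\mathcal A$ is increased to $\max(\mathcal A,1)$, the bracket in Equation (3) is nonnegative, so $1/n_{\mathbf j}$ can be increased to $1/n_{\min}$.

Suppose finally that $\Delta$ is nonnegative on the diagonal, and fix $\mathbf j$ and $\omega$. Since $T_{\bar{\mathbf j}}$ is independent of $T_{\mathbf j}$, the two coordinates of $v_{\mathbf j}(T,\omega)$ have the same mean $p$. Jensen's inequality gives $\mathbb E_TZ_{\mathbf j}(T,\omega)\ge e^{n_{\mathbf j}\Delta(p,p)}\ge1$, and hence $\mathcal A\ge1$. ∎

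## B Proof of Proposition 3.3

Write $\Delta(p,p)=-c$ with $c>0$, and choose $m$ such that $e^{-c(m-1)}<\delta/2$. Take the constant loss $\ell\equiv p$, so that $v_{\mathbf j}\equiv(p,p)$ whatever $\mathcal D$ and $\mathscr R$ may be. Let
$$J=\big\{\emptyset,\ \{1,\dots,m-1\}\big\},\qquad P_J(\emptyset)=\frac2{2+\delta}.$$
Then $n_{\min}=1$ and $\mathcal A=\frac{2}{2+\delta}e^{-cm}+\frac{\delta}{2+\delta}e^{-c}$. Therefore
$$\frac{\mathcal A}{P_J(\emptyset)\,\delta}=e^{-c}\left(\frac{e^{-c(m-1)}}{\delta}+\frac12\right)<e^{-c}.$$
For $\mathbf j=\emptyset$ and $Q=P_\Omega$, the left-hand side of Equation (1) equals $-c$, while the right-hand side is strictly less than $-c$. This holds for every dataset. ∎

## C Proof of Theorem 3.4

We may assume $\mathcal A<\infty$. Put $\beta=(\alpha-1)/\alpha$ and $d_S=D_\alpha(Q_S\|P_\Omega)$, and define
$$U=\Big(P_J(\mathbf j^\star)\,e^{-d_S}\,Z_{\mathbf j^\star}(S,\omega^\star)\Big)^{\beta}.$$
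If $d_S=\infty$ or $P_J(\mathbf j^\star)=0$, the claimed bound is trivial and we set $U=0$. Otherwise, the density $f=dQ_S/dP_\Omega$ satisfies $(\mathbb E_{P_\Omega}f^\alpha)^{1/\alpha}=e^{\beta d_S}$. Hölder's inequality with exponents $\alpha$ and $1/\beta$ then gives
$$\mathbb E[U\mid S]=P_J(\mathbf j^\star)^\beta e^{-\beta d_S}\,\mathbb E_{P_\Omega}\big[fZ_{\mathbf j^\star}^{\beta}\big]\le\Big(P_J(\mathbf j^\star)\,\mathbb E_{P_\Omega}Z_{\mathbf j^\star}\Big)^{\beta}\le W(S)^\beta .$$
Since $x\mapsto x^\beta$ is concave, $\mathbb EU\le\mathcal A^\beta$. By Markov's inequality, $U\le\mathcal A^\beta/\delta$ with probability at least $1-\delta$. Taking logarithms and dividing by $\beta$ completes the proof. ∎
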